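# The Price of Convexity in One-Shot Personalization to Reaction Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret bound of Song et al. (2022) for online model-based meta RL has a term that does not vanish as more users arrive. It is governed by the KL error left after one gradient step on a new user's data, and its proof relies on convexity. We ask how small this error can be over all model classes whose per-transition log loss is convex, allowing any dimension, initialization and step size. Our users differ only in reaction time: their responses follow a known positive density on the circle, with finite Fisher information and an unknown shift. If the first Fourier coefficient is nonzero, one step on a non-convex class has error $\Theta(1/n)$ from $n$ responses. The best convex class has error $\Theta(n^{-3/4})$ if the density is piecewise $C^2$ and its slope jumps upward somewhere. It has error $\Theta(n^{-1+1/(2\beta)})$ if the Fourier coefficients have exact order $|j|^{-\beta}$ with $3/2<\beta<2$. A kernel estimator attains both rates without knowing the density. For $C^2$ densities with no zero Fourier coefficient, a convex class recovers $\Theta(1/n)$. Along an explicit scale of densities, the optimal exponent jumps from $4/5$ to $1$.

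**Keywords:** Model-based RL, Meta Learning, Lower Bounds, Personalization

## 1. Introduction

A navigation system has little data from which to learn how a new driver responds. Song et al. (2022) propose to keep a meta dynamics model, adapt it to each driver by one gradient step on the log-likelihood, and plan in the adapted model. After $T$ users with horizon $H$, their average regret bound is

$$\epsilon_{\rm oc}+c_\nu H^2\sqrt{\epsilon_{\rm model}}+\tilde O\big(c_\nu H^2/\sqrt T\big).\tag{1}$$

Here $\epsilon_{\rm oc}$ is the planning error, $c_\nu$ is a coverage coefficient, and $\epsilon_{\rm model}$ is the KL error of the best meta model after adaptation. They regard $\epsilon_{\rm model}$ as outside the algorithm's control.

However, two design choices constrain it. Adaptation is a single gradient step, and the no-regret argument needs a convex loss. One might hope that a sufficiently rich convex class makes these choices harmless. We show that this fails even when users differ in a single number, their reaction time, and everything else about them is known.

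Our contributions are the following.

1. For response densities with a sharp onset or a rough spectrum, we determine the best error of a convex class up to constant factors (Theorem 1). It is polynomially larger than the $1/n$ achieved without convexity.
2. For $C^2$ densities with nonzero Fourier coefficients, we construct a convex class with error $O(1/n)$ (Theorem 2). Together these results give a discontinuous phase transition.
3. For an explicit family of densities, and adapted models bounded away from zero, a polynomial gap persists in $L^1$ error (Theorem 3). In that case, avoiding Pinsker's inequality in the proof of (1) does not close it.

The lower bounds concern model error, and hence what (1) can certify. An inaccurate model may still plan well for a particular cost.

## 2. Related Works

### 2.1 Model-based RL and Meta Learning

Bound (1) combines agnostic system identification (Ross and Bagnell, 2012) with Follow the Meta Leader (Finn et al., 2019). The analysis of the latter assumes convexity of both the task loss and the adaptation loss. Without convexity, one gradient step can approximate general learning rules (Finn and Levine, 2018).

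The closest lower bound is by Saunshi et al. (2020), who separate convex linear regression from a two-layer linear network in meta learning. They allow many gradient steps but fix the convex parametrization. We treat one step, as in Song et al., and allow every convex parametrization.

### 2.2 Limits of Linear and Convex Methods

Linear estimators are known to be suboptimal on many function classes (Donoho and Johnstone, 1998). In particular, their worst-case squared risk over a family equals that over its convex hull (Hayakawa and Suzuki, 2020). Kamath et al. (2020) give related limits for kernel methods. Compton and Schramm (2026) prove a barrier for all convex M-estimators in planted linear regression.

Our estimators are nonlinear in the data, and Theorem 2 uses that nonlinearity. The main new step is to show that an accurate convex model is locally linear, and that its linearization can vary only slowly from user to user.

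## 3. Preliminaries

**Users.** Let $\mathbb T=\mathbb R/\mathbb Z$ represent time within an instruction cycle. Throughout, $f$ is a positive, absolutely continuous density on $\mathbb T$ with $f'\in L^2$, and $g=\log f$. For a function $h$ on $\mathbb T$, write $h_u=h(\cdot-u)$, let $\hat h(j)$ be its Fourier coefficients, and set
$$\Delta_\rho h=h_\rho+h_{-\rho}-2h.$$
Norms and inner products use Lebesgue measure. Constants may depend on $f$, but never on $n$ or on the model class being bounded.

The MDP of user $u\in\mathbb T$ starts in a ready state $\circ$. An instruction $a$ leads to the state $(a,Y)$ with response time $Y\sim f_u$. The next transition returns to $\circ$. The cost and the stationary exploration policy are arbitrary. The adaptation data $\tau$ contain $n$ responses, from one trajectory with $H=2n$ or from several shorter ones.

**Models.** A model class is a family of kernels $P_\theta$ indexed by an open convex set $\Theta\subset\mathbb R^d$. For each $(s,a)$, the kernels have positive densities with respect to a common $\sigma$-finite measure, and these are differentiable in $\theta$. The class is *convex* if $-\log P_\theta(s'|s,a)$ is convex in $\theta$ for every transition.

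Song et al. state their convexity hypothesis for expected losses. Per-transition convexity is the standard way to make both the expected loss and the adaptation loss convex for arbitrary users. We do not treat classes whose loss is convex only on average under particular users.

**Error.** One-shot adaptation returns
$$\theta^+=\theta_0+\alpha\sum_{(s,a,s')\in\tau}\nabla\log P_{\theta_0}(s'|s,a).$$
Fix an instruction $a$. The error of the scheme is
$$\int_{\mathbb T}\mathbb E_u\,D_{KL}\big(P^{u}(\cdot|\circ,a)\,\big\|\,P_{\theta^+}(\cdot|\circ,a)\big)\,du,$$
where $P^u$ is the true kernel and the divergence is infinite if $\theta^+\notin\Theta$. This is the excess log loss, which is the direction of KL used in the proof of (1). Let $\epsilon_{\rm cvx}(n)$ be its infimum over all convex classes, dimensions, $\theta_0$ and $\alpha$. All of these may depend on $f$ and $n$.

For a convex class, any $\epsilon_{\rm model}$ valid for all users and state-action distributions is at least $\epsilon_{\rm cvx}(n)$. If users arrive independently and uniformly, the current meta model is independent of the new user. The expected error in every round is then at least $\epsilon_{\rm cvx}(n)$, whatever the meta learner and the offline data.

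## 4. Three One-Shot Adaptation Schemes

Each scheme models only the response density and keeps the known transitions. Let $\omega(x)=e^{2\pi ix}$ and $\mu_*=\int f\omega$. When $\mu_*\ne0$, fix a smooth $\chi:[0,\infty)\to[0,1]$ that is $0$ up to $|\mu_*|/4$ and $1$ from $|\mu_*|/2$ on.

**Scheme A (non-convex).** For $z\in\mathbb C\cong\mathbb R^2$, let $v(z)=\arg(z/\mu_*)/2\pi$ and
$$q_z(x)=\chi(|z|)\,\tilde f(x-v(z))+(1-\chi(|z|))\big(1+\mathrm{Re}(\bar z\omega(x))\big).$$
Here $\tilde f$ is a mollification of $f$ with $\|\tilde f-f\|_\infty\le1/n$. Start at $z=0$ with $\alpha=1/n$.

**Scheme B (convex, ignores $f$).** Let $K$ be the Jackson kernel, the density proportional to $(\sin\pi mx/\sin\pi x)^4$. It is an even trigonometric polynomial with nonnegative Fourier coefficients. Hence $K(x-y)=1+\varphi(x)^\top\varphi(y)$ for a vector $\varphi$ of scaled sines and cosines. Use $q_\theta=1+\theta^\top\varphi$, for those $\theta$ that make it positive. Start at $0$ with $\alpha=(n-1)/n^2$.

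**Scheme C (convex, uses $f$).** Write $g=b+t+\text{const}$, with $b$ a trigonometric polynomial and $t$ small in $C^2$. An exponential family estimates $b_u$. The model reads the shift off this estimate and adds the corresponding translate of $t$. The curvature of the log-partition function absorbs this correction. Appendix A.4 gives the construction.

## 5. Analysis

We begin with the benchmark.

**Proposition 1.** *If $\hat f(1)\ne0$, Scheme A has error $O(1/n)$, and every adaptation rule has error $\Omega(1/n)$.*

Our main result uses two assumptions.

**Assumption 1 (Smoothness).** For some $3/2<\beta<5/2$, $|\hat f(j)|=O(|j|^{-\beta})$.

**Assumption 2 (Roughness).** For the same $\beta$, there is $c>0$ for which one of the following holds.

- **(a)** For every small $\rho>0$, $\Delta_\rho g\ge c\rho^{\beta-1}$ on some arc of length $\rho/2$.
- **(b)** $|\hat f(j)|\ge c|j|^{-\beta}$ for all $j\neq0$. If $\beta\ge2$, then in addition $f$ lies in the Hölder class $C^\kappa$ for some $\kappa>2\beta-3$.

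The lower bound has three steps. Suppose the error is $\epsilon$. First, on an arc of users of length $\sqrt\epsilon$, concavity and normalization force the adapted log-density to lie within $O(\epsilon)$ of a sample mean. Second, the sample means for overlapping arcs must then agree to within $O(\epsilon)$. There are $O(1/\sqrt\epsilon)$ arcs, so the total change around the circle is $O(\sqrt\epsilon)$. A statistic needed for one user therefore contributes its noise to the average error, even if most users do not need it. Third, a rough $f$ can be tracked only by noisy statistics.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\epsilon_{\rm cvx}(n)=\Theta\big(n^{-1+1/(2\beta)}\big).$$
*Scheme B attains this rate. The lower bound also holds if the gradient in the update is replaced by an arbitrary vector-valued function of the transition.*

The last sentence covers learned preconditioners and learned additive adaptation losses. Scheme B depends only on $n$ and $\beta$. So for these densities, knowing the exact one-parameter family of users is worth at most a constant factor to a convex class.

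Smoother densities behave differently.

**Theorem 2.** *If $f\in C^2$ and $\hat f(j)\ne0$ for all $j$, then $\epsilon_{\rm cvx}(n)=\Theta(1/n)$. This is attained in a dimension independent of $n$.*

These upper bounds show that the lower bound is sharp among convex classes. We do not claim that our classes meet the additional step-size conditions of Finn et al. (2019).

Finally, the proof of (1) passes through the $L^1$ error, for which Scheme A gives $O(n^{-1/2})$.

**Theorem 3.** *Let $3/2<\beta<5/2$, $|\hat f(j)|\asymp|j|^{-\beta}$ and $f\in C^{\beta-1/2}$. Fix $q_{\min}>0$. If a convex class has adapted response density $q_{\theta^+}\ge q_{\min}$ almost surely, then*
$$\int\mathbb E_u\|q_{\theta^+}-f_u\|_1\,du\ge c\,n^{-(4\beta-2)/(6\beta+1)},$$
*where $c>0$ depends only on $f$ and $q_{\min}$.*

This rate is polynomially slower than $n^{-1/2}$. We do not prove a matching upper bound in $L^1$. All proofs are in Appendix A.

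## 6. Examples

**Corners.** Let $f$ be continuous and piecewise $C^2$, with an upward jump of $f'$ at $x_0$. Then $|\hat f(j)|=O(j^{-2})$, and $\Delta_\rho g\ge c\rho-C\rho^2$ within $\rho/2$ of $x_0$. Theorem 1 applies with $\beta=2$.

**Gamma reaction times.** Mix a gamma law of shape $\beta$, taken modulo $1$, with a fraction $\zeta\in(0,1)$ of uniform lapses. With scale $\sigma$, we have $\hat f(j)=(1-\zeta)(1+2\pi ij\sigma)^{-\beta}$ for $j\ne0$. Near $0$, $f$ is a smooth positive function plus a positive multiple of $x_+^{\beta-1}e^{-x/\sigma}$. For $\beta<5/2$, Assumption 2(a) thus holds on $[-\rho/2,0]$. For $\beta>3$, Theorem 2 applies.

**A jump in the exponent.** The Rudin–Shapiro construction (Rudin, 1959) gives signs $\sigma_j$ with $|\sum_{2^l\le j<2^{l+1}}\sigma_j\omega(jx)|\le2^{(l+1)/2}$ for all $x$ and $l$. For $\kappa>1$, let
$$f(x)=1+\tfrac14\sum_{l\ge0}2^{-l(\kappa+1/2)}\sum_{2^l\le j<2^{l+1}}\sigma_j\cos2\pi jx.$$
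This is a positive density with $|\hat f(j)|\asymp|j|^{-\kappa-1/2}$. Its $l$-th block has sup norm $O(2^{-l\kappa})$. By Bernstein's inequality, $f\in C^\kappa$ for $\kappa<2$ and $f\in C^2$ for $\kappa>2$. Theorems 1 and 3 apply in the first case and Theorem 2 in the second.

| Response density | $\epsilon_{\rm cvx}(n)$ |
|---|---|
| Piecewise $C^2$, upward jump in slope | $\Theta(n^{-3/4})$ |
| Gamma with lapses, $3/2<\beta<5/2$ | $\Theta(n^{-1+1/(2\beta)})$ |
| Gamma with lapses, $\beta>3$ | $\Theta(n^{-1})$ |
| Rudin–Shapiro, $1<\kappa<2$ | $\Theta(n^{-2\kappa/(2\kappa+1)})$ |
| Rudin–Shapiro, $\kappa>2$ | $\Theta(n^{-1})$ |

As $\kappa$ crosses $2$, the optimal exponent jumps from $4/5$ to $1$.

## 7. Summary

The model error in (1) depends on the design of the algorithm. Under Assumptions 1 and 2, no convex class adapted by one gradient step improves on the kernel rate, however long it is meta-trained. For gamma reaction times of shape $2$ with lapses, the factor $\sqrt{\epsilon_{\rm model}}$ is at best of order $n^{-3/8}$, against $n^{-1/2}$ for a non-convex class with two parameters. Multiple or projected steps, and densities covered by neither Theorem 1 nor Theorem 2, are left open.

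## Appendix A. Proofs

Fix $B$ with $1/B\le f\le B$. Since $f'\in L^2$, both $\|f_u-f_v\|_2^2$ and $D_{KL}(f_v\|f_u)$ are at most $C|u-v|^2$.

### A.1 Structure of convex adaptation

Consider a convex class with finite error. Let $F_x(\theta)$ be the log Lebesgue density, at $x$, of the absolutely continuous part of $P_\theta(\cdot|\circ,a)$ on $\{a\}\times\mathbb T$. For almost every $x$ it is finite and concave in $\theta$, and $\int e^{F_x(\theta)}dx\le1$.

Grouping the transitions in pairs gives $\theta^+=\frac1n\sum_{h=1}^n\Psi_h$. The pairs $(Y_h,\Psi_h)$ are i.i.d., and the law of $\Psi_h$ given $Y_h$ does not depend on $u$. We use nothing else about the update.

We may assume that $\Psi$ is bounded. Indeed, let $\nu$ be its law when $Y$ is uniform, and let $\mathcal K$ be a large ball. Replace each $\Psi_h\notin\mathcal K$ by an independent draw from $\nu(\cdot|\mathcal K)$. Under every user, the new law of $\Psi$ is at most $1+B^2\nu(\mathcal K^c)/\nu(\mathcal K)$ times the old one. For large $\mathcal K$, the expectation of any nonnegative loss of $\theta^+$ therefore at most doubles.

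Define
$$G(x)=\mathbb E[F_x(\theta^+)\mid Y_1,\dots,Y_n],\qquad \ell_v=\langle f_v,g_v-G\rangle.$$
The conditional expectation does not depend on $u$. By Jensen's inequality, $\int e^G\le1$ and $\ell_v\ge0$. The error equals $\int\mathbb E_u\ell_u\,du$. Since it is finite and the users' data laws have bounded likelihood ratios, $G$ is integrable under every user.

**Lemma 1.** *For all $u,v$ and bounded $\phi$,*
$$\langle|G-g_u|,|\phi|\rangle\le C\big(\sqrt{\ell_u}\,\|\phi\|_2+\ell_u\|\phi\|_\infty\big),\qquad \ell_v\le C(\ell_u+|u-v|^2).$$

*Proof.* With $D=G-g_u$,
$$\ell_u\ge\langle f_u,e^D-1-D\rangle\ge\frac1{3B}\int\min(D^2,|D|).$$
Splitting at $|D|=1$ and applying Cauchy–Schwarz gives the first claim. The second follows from the first and the identity $\ell_v=D_{KL}(f_v\|f_u)+\ell_u-\langle f_v-f_u,D\rangle$. ∎

For $k\in L^1(\mathbb T)$, write $\bar k=\frac1n\sum_hk(Y_h)$ and define
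$$N(q)=\|q\|_\infty+\sqrt n\|q\|_2,\qquad \|k\|_*=\sup\Big\{|\langle k,q\rangle|:\ \textstyle\int q=0,\ N(q)\le1\Big\}.$$
A standard symmetrization shows that this seminorm is controlled by the noise of $\bar k$ under any one user.

**Lemma 2.** *For every $u$ and every real $z$, $\|k\|_*\le C\,\mathbb E_u|\bar k-z|$.*

*Proof.* Fix an admissible $q$ and put $r=q/f_u$. For an independent copy $Y'$ of the sample, let $X_h=k(Y_h)-k(Y'_h)$ and $Z_h=r(Y_h)-r(Y'_h)$. Then
$$|Z_h|\le2B,\qquad \mathbb EZ_h^2\le2B/n,\qquad \mathbb EX_hZ_h=2\langle k,q\rangle.$$
The $X_h$ are independent and symmetric. Khintchine's inequality and then Cauchy–Schwarz give
$$2n\,\mathbb E|\bar k-z|\ge\frac1{\sqrt3}\,\mathbb E\Big(\sum_hX_h^2\Big)^{1/2}\ge\frac1{\sqrt3}\sum_h\mathbb E\frac{|X_hZ_h|}{(4B^2+\sum_{l\ne h}Z_l^2)^{1/2}}.$$
By independence and Jensen's inequality, each expectation in the last sum is at least $2|\langle k,q\rangle|/\sqrt{4B^2+2B}$. ∎

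For an arc $I$, let $\mathbb E_I$ average over a uniform user $u\in I$ and that user's data. Set $\gamma_I=\mathbb E_I\ell_u+|I|^2$. The next lemma is the only place where the lower bounds use convexity.

**Lemma 3.** *For each arc $I$ there are functions $k_I^x(y)$, jointly integrable in $(x,y)$, such that*
$$S_I(x):=\overline{k_I^x}-G(x)\ge0$$
*almost surely under every user, and $\mathbb E_I\|S_I\|_1\le C\gamma_I$.*

*Proof.* Let $\theta_I=\mathbb E_I\theta^+\in\Theta$ and take the tangent
$$k_I^x(y)=F_x(\theta_I)+\nabla F_x(\theta_I)^\top\big(\mathbb E[\Psi|Y=y]-\theta_I\big).$$
Concavity gives $S_I\ge0$, and $\mathbb E_IS_I(x)=F_x(\theta_I)-\mathbb E_IG(x)$. Fix $v\in I$. Since $\int e^{F(\theta_I)}\le1$, we have $\langle f_v,F(\theta_I)\rangle\le\langle f_v,g_v\rangle$. By Lemma 1,
$$\langle f_v,\mathbb E_IS_I\rangle\le\mathbb E_I\ell_v\le C\gamma_I.$$
Now use $f_v\ge1/B$. The sample mean $S_I+G$ is integrable in $x$ and the data, so $k_I$ is integrable. ∎

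We now chain these tangents around the circle.

**Lemma 4.** *Suppose $\int\mathbb E_u\ell_u\,du\le\epsilon$, where $0<\epsilon\le1/4$. There are decompositions*
$$\Delta_\rho g=L_\rho-R_\rho+W_\rho\qquad(\rho>0)$$
*with $R_\rho\ge0$ such that, for every bounded $\phi$:*

1. $|\langle W_\rho,\phi\rangle|\le C(\sqrt\epsilon\|\phi\|_2+\epsilon\|\phi\|_\infty)$.
2. $\|R_\rho\|_1\le C(\rho^2+\epsilon+\epsilon\sqrt n\|\Delta_\rho f\|_2)$.
3. *For any finite combination $\Delta=\sum_lc_l\Delta_{\rho_l}$, with $L=\sum_lc_lL_{\rho_l}$,*
$$|\langle L,\phi\rangle|\le C\sqrt\epsilon\Big(\|\Delta f\|_2\|\phi\|_2+\sqrt n\min\big\{\|\Delta f\|_2\|\phi\|_1,\ \sup_j|\widehat{\Delta f}(j)|\,\|\phi\|_2\big\}\Big).$$

*Proof.* Split $\mathbb T$ into $M=\lceil\epsilon^{-1/2}\rceil$ equal cells $J_1,\dots,J_M$. Apply Lemma 3 to $I_i=J_i\cup J_{i+1}$, with cyclic indices, and write $k_i,S_i,\gamma_i$ for the results. Then $\sum_i\gamma_i\le5M\epsilon\le10\sqrt\epsilon$. Let $i(u)$ be the index of the cell containing $u$. We have
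$$\int\mathbb E_u\|S_{i(u)}\|_1\,du\le C\epsilon.\tag{2}$$

*The tangents vary slowly.* The sample mean of $k^x_{i+1}-k^x_i$ is $S_{i+1}(x)-S_i(x)$. Apply Lemma 2 with $z=0$, and average over $x$ and over $u\in J_{i+1}\subset I_i\cap I_{i+1}$. This gives
$$\int\|k^x_{i+1}-k^x_i\|_*\,dx\le C(\gamma_i+\gamma_{i+1}).$$
Next apply Lemma 2 with $z=g_u(x)$. By (2) and Lemma 1, $\iint\|k_{i(u)}^x\|_*\,dx\,du\le C\sqrt\epsilon$. Rotating the indices, we may assume $\int\|k_1^x\|_*\,dx\le C\sqrt\epsilon$. With $d_1=k_1$ and $d_i=k_i-k_{i-1}$ for $i\ge 2$, it follows that
$$\sum_{i=1}^M\int\|d_i^x\|_*\,dx\le C\sqrt\epsilon.\tag{3}$$

*The decomposition.* Put $D^v=\mathbb E_vG-g_v$. For all $u,v$,
$$g_v(x)=\langle k_{i(u)}^x,f_v\rangle-\mathbb E_vS_{i(u)}(x)-D^v(x).$$
Take the second difference in $v$ at $v=u$. This writes $(\Delta_\rho g)(x-u)$ as $\mathsf L-\mathsf R+\mathsf W$, where
$$\begin{aligned}
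\mathsf L(x,u)&=\langle k^x_{i(u)},\Delta_\rho f_u\rangle,\\
\mathsf R(x,u)&=(\mathbb E_{u+\rho}+\mathbb E_{u-\rho})S_{i(u)}(x)\ge0,\\
\mathsf W(x,u)&=2\mathbb E_uS_{i(u)}(x)+(2D^u-D^{u+\rho}-D^{u-\rho})(x).
\end{aligned}$$
Define $L_\rho(y)=\int\mathsf L(y+u,u)\,du$, and define $R_\rho,W_\rho$ likewise.

Claim 1 follows from (2), Lemma 1 and Jensen's inequality.

For claim 2, let $h^u(y)=\int f_u(x)\big(k^x_{i(u)}(y)-g_u(x)\big)dx$. Its sample mean is
$$\overline{h^u}=\langle f_u,S_{i(u)}\rangle-\ell_u.$$
Lemma 2 and (2) give $\int\|h^u\|_*\,du\le C\epsilon$. Applying $\mathbb E_{u+\rho}+\mathbb E_{u-\rho}-2\mathbb E_u$ to the last display and using $\ell_u\ge0$ gives
$$\langle f_u,\mathsf R(\cdot,u)\rangle\le2\mathbb E_u\langle f_u,S_{i(u)}\rangle+(\mathbb E_{u+\rho}+\mathbb E_{u-\rho})\ell_u+\|h^u\|_*N(\Delta_\rho f).$$
Integrate over $u$. The first term contributes $O(\epsilon)$ by (2), the second $O(\epsilon+\rho^2)$ by Lemma 1, and the third $O(\epsilon N(\Delta_\rho f))$. Since $f\ge1/B$, claim 2 follows.

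For claim 3, each $k_{i(u)}$ is a partial sum of the $d_i$. Hence
$$|\langle L,\phi\rangle|\le\sum_i\iint|\phi(x-u)|\,|\langle d_i^x,\Delta f_u\rangle|\,du\,dx.$$
For fixed $i$ and $x$, the inner integral equals $\langle d_i^x,q\rangle$, where $q=\psi*\Delta f$ for some $\psi$ with $|\psi(u)|=|\phi(x-u)|$. We have $\int q=0$ and $\|q\|_\infty\le\|\Delta f\|_2\|\phi\|_2$. Young's inequality and Parseval's identity bound $\|q\|_2$ by the minimum in claim 3. Now apply (3). ∎

### A.2 Proof of Theorem 1

*Lower bound.* Let $\epsilon\in(0,1/4]$ be any upper bound on $\int\mathbb E_u\ell_u\,du$. If there is none, we are done. Take $n$ large and set
$$\rho=n^{-1/(2\beta)},\qquad w=\rho^{\beta-1/2}.$$
Then $\sqrt n\,w=\rho^{-1/2}$, and we must show $\epsilon\ge cw^2$. The operator $\Delta_\rho$ has Fourier multiplier $-4\sin^2(\pi j\rho)$. Since $\beta<5/2$, Assumption 1 gives $\|\Delta_\rho f\|_2,\|\Delta_{2\rho}f\|_2\le Cw$.

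Under Assumption 2(a), let $\phi$ be the indicator of the given arc. Since $\langle R_\rho,\phi\rangle\ge0$, claims 1 and 3 of Lemma 4 give
$$c\rho^\beta\le\langle\Delta_\rho g,\phi\rangle\le C\big(\sqrt{\epsilon\rho}+\epsilon+\sqrt{n\epsilon}\,w\rho\big)\le C(\sqrt{\epsilon\rho}+\epsilon).$$
Thus $\epsilon\ge c\min(\rho^{2\beta-1},\rho^\beta)=cw^2$.

Under Assumption 2(b), take the fourth difference $\Delta=\Delta_\rho^2=\Delta_{2\rho}-4\Delta_\rho$, and let $\phi=\Delta f$. From $\hat\phi(j)=16\sin^4(\pi j\rho)\hat f(j)$ we get
$$\|\phi\|_2\asymp w,\qquad\sup_j|\hat\phi(j)|\le C\rho^\beta,\qquad\|\phi\|_\infty\le\sum_j|\hat\phi(j)|\le C\rho^{\beta-1}.\tag{4}$$
Expanding the logarithm around $f(x)$ gives
$$\|\Delta g-\phi/f\|_1\le C\max_{|v|\le2\rho}\|f_v-f\|_2^2\le C\rho^2.\tag{5}$$
So $\langle\Delta g,\phi\rangle\ge cw^2-C\rho^2\|\phi\|_\infty$. Bounding the same quantity above by Lemma 4 yields
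$$cw^2\le C\sqrt\epsilon\,w+C\|\phi\|_\infty\big(\rho^2+\epsilon\rho^{-1/2}\big).$$
By (4) and $\beta>3/2$, we have $\|\phi\|_\infty\rho^{-1/2}\le C$. Also $\rho^2\|\phi\|_\infty=o(w^2)$. For $\beta<2$ this follows from (4). For $\beta\ge2$ it follows from $\|\phi\|_\infty\le C\rho^\kappa$, where we may take $2\beta-3<\kappa<2$. Hence $cw^2\le C(\sqrt\epsilon\,w+\epsilon)$, which gives $\epsilon\ge cw^2$.

*Upper bound.* Scheme B is convex because its density is affine in $\theta$. Its step produces
$$q(x)=\frac1n+\Big(1-\frac1n\Big)\frac1n\sum_hK(x-Y_h).$$
The Jackson kernel satisfies $K\le Cm$ and $\int_{-1/2}^{1/2}x^2K\le C/m^2$ (DeVore and Lorentz, 1993, Chapter 7). Thus $|1-\hat K(j)|\le C\min(1,j^2/m^2)$, and
$$\mathbb E_u\|q-f_u\|_2^2\le C(m^{1-2\beta}+m/n).$$
Now use $D_{KL}(f_u\|q)\le\int(q-f_u)^2/q$. For each $x$, a Chernoff bound gives $\Pr(q(x)<1/(2B))\le e^{-cn/m}$. On that event the integrand is at most $nB^2$, and otherwise it is at most $2B(q-f_u)^2$. Taking $m=\lceil n^{1/(2\beta)}\rceil$ finishes the proof. ∎

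### A.3 Proof of Proposition 1

The step in Scheme A gives $z^+=\frac1n\sum_h\omega(Y_h)$, with mean $\omega(u)\mu_*$ and variance at most $1/n$. Let $X=|z^+-\omega(u)\mu_*|$. If $X\le|\mu_*|/2$, the model is $\tilde f_{v(z^+)}$ and $|v(z^+)-u|\le CX$. Otherwise the divergence is bounded, because $q_z$ is bounded away from zero. In both cases it is at most $C(X^2+n^{-2})$, which has expectation $O(1/n)$.

For the lower bound, use Le Cam's two-point argument with users $u$ and $u+h$, where $h=c/\sqrt n$. For small $c$, their data laws are within total variation $1/2$. Yet
$$\|f_u-f_{u+h}\|_1\ge|\hat f(1)|\,|\omega(h)-1|\ge c'h.$$
By Pinsker's inequality, the two expected errors sum to $\Omega(h^2)$. Integrate over $u$. ∎

### A.4 Proof of Theorem 2

The lower bound is in Proposition 1. We construct Scheme C in three steps.

*A convex class containing every user.* Fix a small $\eta>0$. Choose a real mean-zero trigonometric polynomial $b$, of some degree $m$, such that $t=g-\int g-b$ has $\|t\|_{C^2}\le\eta$. By a small perturbation, we can also ensure $\hat b(j)\ne0$ for $1\le|j|\le m$. Let $V$ be the space of real mean-zero trigonometric polynomials of degree at most $m$, with the $L^2$ inner product.

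For $\theta\in V$, let $p_\theta$ be the density proportional to $e^{\theta}$, and let $\mu(\theta)=\int p_\theta\omega$. Then $\mu(b_u)=\omega(u)\mu(b)$, and $|\mu(b)|\ge|\mu_*|/2$ for small $\eta$. Define
$$\Gamma(z,x)=\chi(|z|)\,t\Big(x-\frac{\arg(z/\mu(b))}{2\pi}\Big),\qquad Q_\theta(x)\propto\exp\big(\theta(x)+\Gamma(\mu(\theta),x)\big).$$
By construction, $Q_{b_u}=f_u$. The function $\Gamma$ and its first two $z$-derivatives are bounded by $C\eta$, with $C$ independent of $\eta$ and $m$.

Fix a direction $h\in V$. Let dots denote derivatives in $\theta$ along $h$, and put $\sigma^2=\mathrm{Var}_{p_\theta}(h)$. Then
$$|\dot\mu|=|\mathrm{Cov}_{p_\theta}(\omega,h)|\le\sigma,\qquad|\ddot\mu|=\big|\mathbb E_{p_\theta}[(\omega-\mu)(h-\mathbb E_{p_\theta}h)^2]\big|\le2\sigma^2.$$
By the chain rule, $|\dot\Gamma|\le C\eta\sigma$ and $|\ddot\Gamma|\le C\eta\sigma^2$. Also $|\log(Q_\theta/p_\theta)|\le C\eta$. The second derivative of $\log Q_\theta(x)$ along $h$ is therefore
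$$\ddot\Gamma(x)-\mathbb E_{Q_\theta}\ddot\Gamma-\mathrm{Var}_{Q_\theta}(h+\dot\Gamma)\in[-2\sigma^2,-\sigma^2/2],\tag{6}$$
provided $\eta$ is small enough. This holds on all of $V$. Fix such an $\eta$, so that $m$ is now a constant depending on $f$.

*A preconditioned step.* Let $\delta_y\in V$ represent evaluation at $y$. The correction $\Gamma$ vanishes near $\theta=0$, so $\nabla\log Q_0(y)=\delta_y$. Let $\bar\delta=\frac1n\sum_h\delta_{Y_h}$, and let $A$ be the Fourier multiplier $\hat b(j)/\hat f(j)$ on $V$. Under user $u$, $A\bar\delta$ has mean $b_u$ and variance $O(1/n)$.

The function $\theta\mapsto D_{KL}(f_u\|Q_\theta)$ attains its minimum $0$ at $b_u$. Its Hessian is bounded, by (6) and $\sigma^2\le\|h\|_\infty^2\le2m\|h\|_2^2$. Hence $Q_{A\bar\delta}$ has error $O(1/n)$.

*A scalar step.* We have $\det A=\prod_{j=1}^m|\hat b(j)/\hat f(j)|^2>0$. So there is a smooth path $A(\xi)$ of invertible maps, equal to the identity for $\xi\le-1$ and to $A/2$ for $\xi\ge0$. Let $\Phi$ be the standard normal distribution function, and let $\mathcal B\subset V$ be an open ball around $0$ containing every $2\delta_y$.

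Take a large $\Lambda$. For $(\lambda,\theta)\in\mathbb R\times\mathcal B$, the model draws from $Q_{A(\lambda/\Lambda)\theta}$ with probability $\Phi(\lambda)$, and otherwise outputs the point $0$. The reference measure is Lebesgue measure plus an atom at $0$.

At the atom, the log-likelihood $\log\Phi(-\lambda)$ is concave. Elsewhere it is
$$\log\Phi(\lambda)+\log Q_{A(\lambda/\Lambda)\theta}(x).$$
For $\lambda\notin[-\Lambda,0]$, its Hessian is negative semidefinite by (6). For $\lambda\in[-\Lambda,0]$, we have $(\log\Phi)''(\lambda)\le-c$, since this derivative is negative, continuous, and tends to $-1$ at $-\infty$. By (6) and compactness, the Hessian in direction $(l,h)$ is then at most
$$-cl^2-c\|h\|_2^2+C|l|\,\|h\|_2/\Lambda+Cl^2/\Lambda^2.$$
The constants do not depend on $\Lambda$, so the class is convex for large $\Lambda$.

Start at $(-\Lambda,0)$ with $\alpha=2/n$. Almost surely no response equals $0$. Since $\Phi'(-\Lambda)/\Phi(-\Lambda)\ge\Lambda$, the step gives $\lambda^+\ge\Lambda$ and $\theta^+=2\bar\delta$. The adapted Lebesgue density is $\Phi(\lambda^+)Q_{A\bar\delta}$. Its error exceeds that of $Q_{A\bar\delta}$ by at most $-\log\Phi(\Lambda)$, which is below $1/n$ for large $\Lambda$. ∎

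### A.5 Proof of Theorem 3

Constants may now depend on $q_{\min}$. Let $\delta>0$ bound the $L^1$ error. We may assume that $\delta$ is smaller than any given constant. The logarithm is Lipschitz above $\min(q_{\min},1/B)$. Hence both $\int\mathbb E_u\|G-g_u\|_1\,du$ and $\int\mathbb E_u\ell_u\,du$ are at most $C\delta$.

Split $\mathbb T$ into cells $J_i$ of length $r=1/\lceil\delta^{-1/2}\rceil$. Apply Lemma 3 to the arcs $I_i=J_{i-1}\cup J_i\cup J_{i+1}$. This gives
$$\sum_i\int_{I_i}\mathbb E_v\int\big|\overline{k_i^x}-g_v(x)\big|\,dx\,dv\le C\delta.$$
By Jensen's inequality, the same bound holds with $\langle k_i^x,f_v\rangle$ in place of $\overline{k_i^x}$. By Lemma 2, $\sum_i\int\|k_i^x\|_*\,dx\le C\delta/r$.

Let $\Delta=\Delta_\rho^2$ with $2\rho\le r$. For $u\in J_i$, this difference involves only users in $I_i$. Therefore
$$\|\Delta g\|_1\le C\delta+\sum_i\int\!\!\int_{J_i}|\langle k_i^x,\Delta f_u\rangle|\,du\,dx.$$
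The inner integral equals $\langle k_i^x,\psi*\Delta f\rangle$ for some $\psi$ with $|\psi|\le\mathbf 1_{J_i}$. The estimates (4) and (5) hold for every small $\rho$, and (4) gives $N(\psi*\Delta f)\le C(r+\sqrt{nr}\,\rho^\beta)$. Thus
$$\|\Delta g\|_1\le C\delta\big(1+\sqrt{n/r}\,\rho^\beta\big).$$

Put $\kappa=\beta-1/2<2$. By (4) and $f\in C^\kappa$,
$$\|\Delta f\|_1\ge\|\Delta f\|_2^2/\|\Delta f\|_\infty\ge c\rho^\kappa.$$
By (5), $\|\Delta g\|_1\ge c\rho^\kappa$ for small $\rho$.

Choose $\rho=(C_0\delta)^{1/\kappa}$ for a large constant $C_0$. Since $\kappa<2$, we have $2\rho\le r$ for small $\delta$. The two bounds on $\|\Delta g\|_1$ then force $\sqrt{n/r}\,\rho^\beta\ge1$. Hence
$$n\ge c\,\delta^{1/2-2\beta/\kappa}=c\,\delta^{-(6\beta+1)/(4\beta-2)},$$
which is the claim. ∎
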